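# Separation up to Information: Identifying Dependent Spike Trains under Arbitrary Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Motor unit decomposition during movement needs a separator that varies in time. Quasi-time-invariant ICA trains one by making its output two-valued, but a flexible separator might achieve this without isolating any unit. We determine how far it can go wrong. Suppose the fitted separator carries $m$ nats of information about the spike trains. Then its end-to-end response is a matrix of single-unit filters, plus a matrix of rank $O(m)$, plus a remainder whose squared norm is at most a constant times the training loss and output noise. The orders in $m$ and in the loss are optimal. The mixing may be convolutive, underdetermined and arbitrarily time-varying. The spike trains may be refractory, share a common drive and interact locally. The proof extends the Friedgut–Kalai–Naor theorem to every law within relative entropy $m$ of a hard-core Markov field. As an application, let $M$ units be mixed by an unknown square matrix depending on an unmeasured $k$-dimensional posture that may jump at every sample. They can be separated blindly with crosstalk $O(k\log M/M)$ per unit, plus noise. For noiseless drift of bounded amplitude, this is also the minimax spike error rate.

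## 1 Introduction

Convolutive blind source separation recovers motor neuron discharges from electromyography (EMG) when the muscle is held still [2, 3]. Movement changes the action potentials, and a fixed separator then loses its unit. Clarke et al. [1] add a time-varying compensator, trained with a *stationarity loss* that pulls the output towards a spike level and a baseline.

Their analysis shows that a correct compensator exists. It assumes independent units, dominance of a single delay, full column rank and low-rank drift. They leave open whether minimising the stationarity loss selects a correct compensator, and they name identifiability for dependent spike trains as an open problem. The concern is real, because a compensator chosen freely at every sample can turn almost any recording into any spike train.

We show that the information which the fitted separator carries about the spikes controls this ambiguity. Each nat permits only a bounded number of spurious directions. Outside them, every nearly two-valued output is nearly a short filter of one unit, or a constant. None of the four assumptions above is used, and the result applies to any training procedure.

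The speed of the drift does not appear in the bound. A posture with $k$ degrees of freedom costs $O(k\log M)$ nats per sample however fast it moves, and that cost is shared among $M$ units.

## 2 Related Work

**Blind source separation for EMG.** Klotz and Rohlén [4] study when the optima of a static contrast correspond to motor units. Dynamic source extraction limits switching between sources by constraining how the separator varies [5]. The results of [1] concern existence, whereas ours describe every separator with small loss.

**Nonlinear and finite-alphabet identifiability.** Nonlinear ICA is unidentifiable in general [6], although nearly isometric mixings are approximately identifiable [7]. For static mixing, a finite alphabet is known to replace independence [8, 9, 10]. We use the same principle for separators that vary in time and depend on the data.

**Almost Boolean linear functions.** Friedgut, Kalai and Naor [11] proved that an almost Boolean affine function of independent fair bits is close to a function of one bit. Filmus [12] treats slices of the cube. The closest result is due to Aaronson and Nguyen [13, Theorem 2.6]. They consider a matrix that maps a fraction $n^{-O(1)}$ of $\{\pm1\}^n$ into $\{\pm1\}^n$. After deleting $O(n^{1-\epsilon})$ rows and columns, it is a bounded-rank perturbation of a matrix whose rows are zero or signed coordinate vectors. Theorem 1 gives a perturbation of rank $O(m)$ for every fraction $e^{-m}$, with nothing deleted. It also allows approximate outputs and dependent inputs. They obtain additive structure in the perturbation, which we do not.

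**Entropy methods.** The shape of Theorem 1 follows Chang's lemma, whose entropic proof [14] supplies one step. We also borrow the energy increment of regularity lemmas [15], the trade of entropy against conditional covariance [16], and its Gaussian-channel form [17]. Mutual information is an established measure of overfitting [18]. Those bounds average over independent examples, while here many outputs depend on the same spikes.

## 3 Method

### 3.1 Preliminaries

**Time-varying convolutive model.** Write the recording $x(t)=\sum_l H(t,l)s(t-l)+\omega(t)$ as
$$x=Hs+\omega,\qquad s\in\{0,1\}^J,$$
where $J$ is the finite set of *sites* (unit, time). The linear map $H$ and the noise $\omega$ are arbitrary. Let $Z$ consist of $H$ and any common drive, and let $\nu$ be the law of $s$ given $Z$.

**Sources.** The refractory graph $R$ joins two samples of the same unit that are too close in time for both to be spikes. A configuration is *admissible* if no edge of $R$ has spikes at both ends.

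- **(A1) Local dependence.** There is a graph $G\supseteq R$ of maximum degree at most $\Delta$ such that $\nu(s)\propto \mathbf 1\{s\text{ admissible}\}\prod_S f_S(s_S)$, with positive factors indexed by the cliques of $G$. For some $p\in(0,1]$, we have $p\le\nu(s')/\nu(s)\le 1/p$ whenever $s,s'$ are admissible and differ at one site.
- **(A2) Concentration.** $\mathbb E_\nu e^{b\cdot(s-\mathbb E_\nu s)}\le e^{\sigma^2\|b\|^2/2}$ for all $b$.

(A1) covers refractory neurons with finite memory, firing probabilities otherwise bounded away from $0$ and $1$, and boundedly many direct connections (§A.1). The common drive may have any dimension and time course. (A2) is used only to count spike errors.

Throughout, $C$ depends only on $\Delta$ and $p$, and on $\sigma$ and the gain bound $\kappa$ where these are assumed. It never depends on the number of units, channels or samples. For matrices, $\|\cdot\|$ is the operator norm.

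### 3.2 Stationarity Loss and Information

Rescale the two output levels to $0$ and $1$, and define
$$\mathcal L(y)=\sum_i\operatorname{dist}^2(y_i,\{0,1\}).$$
If the spike and null clusters of [1] partition the samples, then $\mathcal L$ per sample is at most the square of their loss, in these units.

The *single-unit filters* are
$$\mathcal K=\{\pm\mathbf 1_S:\ S\text{ is a clique of }R\},$$
including singletons and the empty set. Such a filter detects a spike of one unit within one refractory period. With a suitable offset it has zero loss, so these solutions cannot be excluded.

A fitted separator is a random pair $(\hat W,\hat c)$ with countably many possible values. It includes the whitening, the compensator and any estimate of posture. Its output $y=\hat Wx+\hat c$ has one entry per extracted source and sample, and its *response* is $B=\hat WH$. Set
$$\mathcal I=I(\hat W,\hat c\,;s\mid Z),\qquad \mathcal E=\mathbb E\,\mathcal L(y)+\mathbb E\|\hat W\omega\|^2 .$$
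If the separator is specified by $P$ bits, then $\mathcal I\le P\log2$.

## 4 Results

### 4.1 Main result

Conditioning on the fitted separator changes $\nu$ into another law $\rho$. Let $m=D(\rho\|\nu)<\infty$ be their relative entropy.

**Theorem 1 (separation up to information).** *Assume (A1). For every $\rho$ there is a subspace $\mathcal U\subseteq\mathbb R^J$ with $\dim\mathcal U\le Cm$ such that, for all $b\in\mathbb R^J$ and $c\in\mathbb R$,*
$$\operatorname{dist}^2(b,\ \mathcal K+\mathcal U)\le C\,\mathbb E_\rho\,\mathcal L(b\cdot s+c).$$

One subspace serves all filters, at every scale of error. When the response has bounded gain, the subspace can be replaced by an additive term.

**Theorem 2 (bounded gain).** *Assume (A1), let $\|B\|\le\kappa$, and put $\varepsilon=\mathbb E_\rho\mathcal L(Bs+c)$. There is a matrix $K$ with rows in $\mathcal K$, vanishing wherever $B$ does, such that*
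$$\|B-K\|_F^2\le C(\varepsilon+m).$$
*Under (A2) there is also an offset $c^*$ such that $y^*=Ks+c^*$ is binary for all admissible $s$, and*
$$\mathbb E_\rho\sum_i\min\{1,(Bs+c-y^*)_i^2\}\le C(\varepsilon+m).$$

**Corollary 1 (any fitted separator).** *Assume (A1).*

*(a) $B=K+U+E$, where $K$ has rows in $\mathcal K$, $\mathbb E\operatorname{rank}U\le C\mathcal I$ and $\mathbb E\|E\|_F^2\le C\mathcal E$.*

*(b) If $\|B\|\le\kappa$ almost surely, then $K$ can be chosen with $\mathbb E\|B-K\|_F^2\le C(\mathcal E+\mathcal I)$.*

*(c) If (A2) holds as well, thresholding $y$ at $1/2$ gives $Ks+c^*$ except at $C(\mathcal E+\mathcal I)$ entries in expectation.*

*Proof.* Let $\rho$ be the law of $s$ given $(Z,\hat W,\hat c)$, so that $\mathbb Em=\mathcal I$. Apply Theorem 1 to each row, or Theorem 2 to $B$, and average, using $\mathcal L(Bs+\hat c)\le2\mathcal L(y)+2\|\hat W\omega\|^2$. For (c), an error at entry $i$ requires $|y_i-y_i^*|\ge1/2$. ∎

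Consider one output of the model in [1], with $T$ samples and $P$ bits of fitted parameters. Filters of bounded norm and length give a bounded $\|B\|$. The mean squared crosstalk is then at most $C(\mathcal E+P)/T$, whatever the drift and the size of the pool.

### 4.2 Sharpness

Take $n$ disjoint triples of fair coins, and condition every triple on having sum $1$ or $2$. Then $m=n\log(4/3)$, and the outputs $s_1+s_2+s_3-1$ have zero loss. Their response has norm $\sqrt3$, and $\|B-K\|_F^2\ge2n$ for every $K$. Moreover, $K$ has at least $2n$ zero columns, which meet at least $2n/3$ triples. Hence $\operatorname{rank}(B-K)\ge2n/3$, and the order in $m$ is optimal in both theorems. A small multiple of one coordinate shows the same for the loss.

### 4.3 Decomposition at any speed

Fix $\kappa\ge2$. Let $\mathcal H$ consist of the maps $H:[0,1]^k\to\mathbb R^{M\times M}$ with singular values in $[1/\kappa,\kappa]$ and
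$$\|H(\theta)-H(\theta')\|_F\le\sqrt M\,\|\theta-\theta'\|_\infty .$$
Let $\mathcal H_0$ be the subclass with $\|H(\theta)-H(\theta')\|\le r:=1/(4\kappa^3)$ for all $\theta,\theta'$. We observe
$$x(t)=H(\theta_t)s(t)+\omega(t),\qquad \mathbb E\|\omega(t)\|^2\le\gamma^2M,\qquad t=1,\dots,T.$$
The map $H$, the source law and the postures are unknown, and the sequence $(\theta_t)$ is unrestricted. The *spike error* is the fraction of wrong entries after the best single relabelling of the whole recording. A relabelling permutes the units and may exchange a unit's two levels.

**Theorem 3 (no speed limit).** *Assume (A1). Let $M\ge C$, $1\le k\le\sqrt M$ and $T\ge T_0(M,k,\kappa)$.*

*(a) For $H\in\mathcal H$, minimising $\mathcal L$ over a fixed finite class gives separators $\hat W_t$ with*
$$\frac1{MT}\,\mathbb E\sum_t\min_\Pi\|\hat W_tH(\theta_t)-\Pi\|_F^2\le C\Big(\frac{k\log M}{M}+\gamma^2\Big),$$
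*where $\Pi$ ranges over signed permutation matrices.*

*(b) For $H\in\mathcal H_0$, under (A2), the same method achieves this bound for the expected spike error.*

*(c) Every estimator has worst-case expected spike error at least $k\log M/(CM)$ over $\mathcal H_0$. This holds even with $H$ known, no noise, and independent fair coins as sources.*

## 5 Limitations

The constants are large, particularly for sparse trains, so the bounds give orders of growth and no usable numbers for a short recording. Small loss certifies separation, but need not be attainable in a dense pool. Constant outputs also have zero loss and must be excluded by the class of separators, as in Theorem 3. That theorem concerns square instantaneous mixing and uses exhaustive search. We do not prove that gradient training reaches a small loss.

## 6 Conclusion

Two-valued outputs identify dependent, refractory spike trains under arbitrary linear drift, apart from a term whose rank is at most proportional to the information in the separator. A small description length therefore makes a compensator's low loss trustworthy, even when the drift is fast.

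## Appendix A: Identifiability from the stationarity loss

### A.1 Setup and assumptions

Unless marked otherwise, $s\sim\rho$. We write $\mathsf H$ for Shannon entropy and use three standard facts.

- **(T1) Chain rule.** For a function $\xi$ of $s$, $\mathbb E\,D(\rho(\cdot|\xi)\|\nu(\cdot|\xi))\le m$. Conditioning the first argument on a further variable $Y$ adds $I(Y;s|\xi)$.
- **(T2) Donsker–Varadhan.** $\mathbb E_\rho F\le m+\log\mathbb E_\nu e^F$.
- **(T3) Strong log-concavity** [19]. A law $\mu$ with density $e^{-\Phi}$ and $\nabla^2\Phi\succeq\alpha I$ satisfies $\operatorname{Var}_\mu f\le\alpha^{-1}\mathbb E_\mu\|\nabla f\|^2$ and $W_2^2(\mu',\mu)\le2\alpha^{-1}D(\mu'\|\mu)$ for all $\mu'$.

**Background.** Under $\nu$, disjoint sets of sites with no edge of $G$ between them are independent given all other sites. Colour $G$ properly with $\Delta+1$ colours. Let $\chi$ be a uniform colour independent of $s$, and let the *background* $\Xi$ consist of $\chi$ and the values of $s$ at all other colours. Call a site *free* if none of its $R$-neighbours fires. Under $\nu(\cdot|\Xi)$, the free sites of colour $\chi$ are independent with means in $[p/2,1-p/2]$, and all other sites are fixed. (T1) applies with $\xi=\Xi$.

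**Spiking models.** Suppose that, given $Z$, the units start from rest and fire independently given the past. Let each firing probability depend on the last $Q$ samples of boundedly many units, and let each unit influence boundedly many others. Assume the probability is zero during refractoriness and otherwise lies in $[p_0,1-p_0]$. On admissible configurations, the joint law is then a product of local factors in $[p_0,1]$, with each site in boundedly many factors. This gives (A1).

If each unit depends only on its own past and $Z$, then (A2) also holds. Run two copies of a unit with the same uniform variables. In any $Q$ steps both stay silent with probability at least $p_0^Q$, after which they agree. The Doob increments of $b\cdot s$ are therefore bounded by a constant times $\sum_{u\ge0}\beta^u|b_{j,t+u}|$ for some $\beta<1$. Young's convolution inequality and the Azuma–Hoeffding bound give (A2).

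### A.2 Bounded gain

Write $S^+$ for a set $S$ together with its $G$-neighbours. A family $(S_a)$ is *separated* if the sets $S_a^+$ are disjoint and have no edges between them. Suppose the sets have size at most $u$ and each site lies in at most $u$ of them. Greedy colouring then splits the family into $C_u$ separated families.

**Lemma 1 (local patterns).** *For such a family, let $\pi_a$ be an admissible pattern on $S_a$ and let $w_a\in[0,1]$. Then*
$$\sum_aw_a\le C_u\Big(\mathbb E\sum_aw_a\mathbf 1\{s_{S_a}=\pi_a\}+m\Big).$$
*If the family is separated, the patterns may depend on the configuration $\xi$ outside $\bigcup_aS_a^+$.*

*Proof.* We may assume that the family is separated, so its blocks are independent under $\nu(\cdot|\xi)$. Padding $\pi_a$ with zeros gives a filling of $S_a^+$ compatible with $\xi$. Any two compatible fillings are joined, through the empty one, by at most $2|S_a^+|$ single-site changes. So $\pi_a$ has conditional probability at least $q=(p^2/2)^{u(\Delta+1)}$. Hence
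$$\mathbb E_\nu\exp\Big(-\sum_aw_a\mathbf 1\{s_{S_a}=\pi_a\}\Big)\le\exp\Big(-\frac q2\sum_aw_a\Big).$$
Apply (T2). ∎

**Lemma 2 (quadratic forms; after [20]).** *Let $\nu'$ have mean $\mu$ and satisfy (A2), and let $\|F\|\le\kappa$. For every $\rho'$,*
$$\mathbb E_{\rho'}\|F(s-\mu)\|^2\le2\sigma^2\|F\|_F^2+4\sigma^2\kappa^2D(\rho'\|\nu').$$

*Proof.* Put $t=1/(4\sigma^2\kappa^2)$ and let $g$ be standard Gaussian. Then
$$\mathbb E_{\nu'}e^{t\|F(s-\mu)\|^2}=\mathbb E_g\mathbb E_{\nu'}e^{\sqrt{2t}\,g\cdot F(s-\mu)}\le\mathbb E_ge^{t\sigma^2\|F^\top g\|^2}\le e^{2t\sigma^2\|F\|_F^2}.$$
Apply (T2). ∎

By Hoeffding's lemma, independent blocks of at most $u$ bits satisfy (A2) with $\sigma^2=u/4$. Let $|z|_{\mathbb Z}$ denote the distance from $z$ to the integers.

**Lemma 3 (integer responses).** *Assume (A1) and $\|B\|\le\kappa$. For any offsets $c_i(\Xi)$,*
$$\sum_{i,j}|B_{ij}|_{\mathbb Z}^2\le C\Big(\mathbb E\sum_i|B_i\cdot s+c_i(\Xi)|_{\mathbb Z}^2+m\Big).$$

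*Proof.* First let $\nu$ be a product law with means $\mu_j\in[p/2,1-p/2]$, and let $c$ be constant. Denote the bracket on the right by $w^2$. Define
$$v_i(x)=e^{2\pi\mathrm i(B_i\cdot x+c_i)},\qquad\tilde v_i(x)=e^{2\pi^2\|B_i\|^2}v_i(x).$$
The vector map $\tilde v$ is $C$-Lipschitz, and $\mathbb E_\rho\|v(s)-\mathbf 1\|^2\le4\pi^2w^2$. For standard Gaussian $g$,
$$\mathbb E_g\tilde v(s+g)=v(s),\qquad\mathbb E_g[\tilde v(s+g)g^\top]=2\pi\mathrm i\operatorname{diag}(v(s))B.\tag{1}$$

Let $X$ and $X'$ have the laws of $s+g$ under $\nu$ and $\rho$. The negative log-density of $X_j$ has second derivative $1-\operatorname{Var}(s_j|X_j)\ge3/4$, as in [21]. By (T3) and data processing, we can couple them with $\mathbb E\|X-X'\|^2\le3m$. Put $\varphi=\mathbb E_\nu v$ and $\varphi'=\mathbb E_\rho v$. Then (1) gives
$$\|\varphi-\varphi'\|\le Cw,\qquad\|\varphi-\mathbf 1\|\le Cw.\tag{2}$$
The variance bound in (T3) gives, for complex matrices $F$ of matching size,
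$$\mathbb E\|F(\tilde v(X)-\varphi)\|^2\le C\|F\|_F^2,\qquad\mathbb E\|F(X-\mu)\|^2\le C\|F\|_F^2.\tag{3}$$

Set
$$\Gamma=\mathbb E_\nu[(v(s)-\mathbf 1)(s-\mu)^\top],\qquad\Theta=\mathbb E[(\tilde v(X)-\mathbf 1)(X-\mu)^\top].$$
Define $\Gamma',\Theta'$ with $\rho,X'$ in place of $\nu,X$, keeping the same $\mu$. By (1), $\Theta=\Gamma+2\pi\mathrm i\operatorname{diag}(\varphi)B$, and likewise with primes. Since $\Theta$ is a cross-covariance, (3) gives $\|\Theta\|\le C$, and so $\|\Gamma\|\le C$.

We take the Frobenius inner product of $\Gamma$ with each term of
$$\Gamma=\Gamma'-2\pi\mathrm i\operatorname{diag}(\varphi-\varphi')B-(\Theta'-\Theta).$$
By Cauchy–Schwarz and Lemma 2, the first contributes at most $Cw(\|\Gamma\|_F+w)$ in modulus. By (2), the second contributes at most $Cw\|\Gamma\|_F$. For the third, put $d=\tilde v(X')-\tilde v(X)$ and expand
$$\Theta'-\Theta=\mathbb E\big[d(X-\mu)^\top+(\tilde v(X)-\mathbf 1)(X'-X)^\top+d(X'-X)^\top\big].$$
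By (2), (3) and $\|\Gamma\|\le C$, these three parts contribute at most $Cw\|\Gamma\|_F$, $Cw(\|\Gamma\|_F+w)$ and $Cw^2$. Thus $\|\Gamma\|_F^2\le Cw(\|\Gamma\|_F+w)$, so $\|\Gamma\|_F\le Cw$.

Independence gives
$$|\Gamma_{ij}|\ge\mu_j(1-\mu_j)\,|e^{2\pi\mathrm iB_{ij}}-1|\,|\varphi_i|\ge C^{-1}|B_{ij}|_{\mathbb Z}\,|\varphi_i|.$$
This controls the rows with $|\varphi_i|\ge1/2$. By (2) there are at most $Cw^2$ other rows, each contributing at most $\kappa^2$. The product case follows.

In general, apply the product case given $\Xi$, and average using (T1). With $w_j=\sum_i|B_{ij}|_{\mathbb Z}^2\le\kappa^2$, this bounds $\sum_jw_j\,\rho(j\text{ is free})$ by the required quantity. Now apply Lemma 1 to the zero patterns on the sets $\{j\}^+$, with weights $w_j/\kappa^2$. ∎

**Proof of Theorem 2.** Round $B$ entrywise to an integer matrix $K^0$, and put $E=B-K^0$. Lemma 3 gives $\|E\|_F^2\le C(\varepsilon+m)$. Since $|K^0_{ij}|\le2|B_{ij}|$ and the entries are integers, every row and column of $K^0$ has $\ell^1$ norm at most $4\kappa^2$. In particular $\|E\|\le C$.

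Call row $i$ *bad* if $K_i^0\notin\mathcal K$, and let $S_i$ be its support. A bad row has an entry of modulus at least $2$, or entries of opposite sign, or two equal nonzero entries not joined in $R$. In each case, two admissible patterns on $S_i$ give values of $K_i^0\cdot s$ that differ by at least $2$.

Split the bad supports into $C$ separated families. Fix one, let $\xi$ be its outside configuration, and put $\bar s=s-\mathbb E_\nu[s|\xi]$. Then
$$B_i\cdot s+c_i=K_i^0\cdot s+c_i'(\xi)+(E\bar s)_i$$
for suitable $c'_i(\xi)$. One of the two patterns, $\pi_i(\xi)$, puts $K_i^0\cdot s+c_i'(\xi)$ at distance at least $1/2$ from $\{0,1\}$. Hence
$$\mathbf 1\{s_{S_i}=\pi_i(\xi)\}\le8\,\mathcal L(B_i\cdot s+c_i)+8(E\bar s)_i^2.$$
Lemma 2, applied given $\xi$, yields $\mathbb E\|E\bar s\|^2\le C(\varepsilon+m)$. By Lemma 1 there are at most $C(\varepsilon+m)$ bad rows. Replacing them by zero gives $K$ and the first claim.

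Now assume (A2), and put $\mu=\mathbb E_\nu s$ and $F=B-K$. Set $c_i^*=0$ for positive rows of $K$ and $c_i^*=1$ for negative rows. For zero rows, let $c_i^*\in\{0,1\}$ be nearest to $(c+F\mu)_i$. Then
$$Bs+c=y^*+a+F(s-\mu)$$
with $a$ constant. Lemma 2 bounds $\mathbb E\|F(s-\mu)\|^2$, and hence $\mathbb E\mathcal L(y^*+a)$, by $C(\varepsilon+m)$. For a zero row, $\mathcal L(y_i^*+a_i)=a_i^2$. For any other row, this equality holds when $y_i^*=\mathbf 1\{a_i>0\}$, which a fixed admissible pattern on its support ensures. Lemma 1 gives $\sum_i\min(1,a_i^2)\le C(\varepsilon+m)$, and the second claim follows. ∎

### A.3 Arbitrary gain

**Readouts.** Let $\mathcal V$ be a subspace and $\Sigma=\operatorname{Cov}(s)$. Choose a $\Sigma$-orthonormal basis $(u_a)$ of $\mathcal V$ modulo its null vectors. The *$\tau$-readout* of $\mathcal V$ is $Y=(u_a\cdot(s-\mathbb Es)+\tau g_a)_a$, with independent standard Gaussians $g_a$. The Gaussian entropy bound and linear prediction give
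$$I(Y;s)\le\tfrac12\dim\mathcal V\cdot\log(1+\tau^{-2}),\qquad\mathbb E\operatorname{Var}(u\cdot s|Y)\le\tau^2u^\top\Sigma u\quad(u\in\mathcal V).\tag{4}$$
The same holds conditionally on $\Xi$, with $\mathbb E[s|\Xi]$ and $\Sigma_0=\mathbb E\operatorname{Cov}(s|\Xi)$ in place of $\mathbb Es$ and $\Sigma$.

**Proof of Theorem 1.** Write $\varepsilon=\mathbb E\mathcal L(b\cdot s+c)$. A binary variable has standard deviation at most $1/2$, so
$$b^\top\Sigma_0b\le b^\top\Sigma b\le(1/2+\sqrt\varepsilon)^2.\tag{5}$$

*Step 1: conditional covariance.* Take $n$ orthonormal eigenvectors of $\Sigma_0$ with eigenvalues below $\lambda$. Halve them and apply Lemma 3, with offsets that subtract their conditional means. This gives $n/4\le C(n\lambda/4+m)$. Fix the constant $\lambda>0$ small enough. The span $\mathcal U_-$ of all such eigenvectors then has dimension at most $Cm$.

For $n$ orthonormal eigenvectors with eigenvalues above $1$, Lemma 2 applied given $\Xi$ yields $n\le n/2+m$. So the span $\mathcal U_+$ of all such eigenvectors has dimension at most $2m$.

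For further information $Y$, put $\Sigma_Y=\mathbb E\operatorname{Cov}(s|\Xi,Y)$. Relative entropy with respect to a product law dominates the sum over coordinates. Pinsker's inequality therefore gives
$$\operatorname{tr}(\Sigma_0-\Sigma_Y)\le\mathbb E\big\|\mathbb E[s|\Xi,Y]-\mathbb E_\nu[s|\Xi]\big\|^2\le\tfrac12\big(m+I(Y;s|\Xi)\big).$$
On the range of $\Sigma_0$, let $S_Y=\Sigma_0^{-1/2}\Sigma_Y\Sigma_0^{-1/2}$, so that $0\preceq S_Y\preceq I$. Taking the trace in an eigenbasis of $\Sigma_0$,
$$\operatorname{tr}(I-S_Y)\le\dim\mathcal U_-+\lambda^{-1}\operatorname{tr}(\Sigma_0-\Sigma_Y)\le C_1\big(m+I(Y;s|\Xi)\big).\tag{6}$$

Put $\alpha=1/(2C_1)$, and let $h_2$ be the binary entropy. Fix a constant $\eta\in(0,1/20]$ so small that
$$h_2(9v)+9v\log3<\alpha\sqrt v/4\qquad\text{for }0<v\le16\eta^2.\tag{7}$$

*Step 2: a coarse subspace.* We construct a constant $\delta\in(0,1/4]$ and a subspace $\mathcal V$ of dimension at most $Cm$ such that
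$$\varepsilon\le\delta\quad\Longrightarrow\quad\operatorname{dist}(b,\mathcal K+\mathcal V)\le\eta.\tag{8}$$

Let $q(f)=\|f\|^2+f^\top\Sigma f$ and $\kappa^2=1+1/\lambda$. Let $C_2$ be the constant of Theorem 2 for this $\kappa$, and put $\delta=\min\{1/4,\eta^2/(18C_2)\}$. Let $\mathcal V_0$ be spanned by the eigenvectors of $\Sigma$ with eigenvalues below $\lambda$. Since $\Sigma\succeq\Sigma_0$, its dimension is at most $Cm$.

Given $\mathcal V_j$, let $O_j$ be its unconditional readout with $\tau=\sqrt\delta/(1+\kappa)$. Call $f$ *deceptive at level $j$* if
$$q(f)\le\kappa^2,\qquad\operatorname{dist}(f,\mathcal K)>\eta,\qquad\mathbb E\mathcal L(f\cdot s+c'(O_j))\le9\delta$$
for some function $c'$. Choose a maximal $q$-orthogonal family $f_1,\dots,f_n$ of deceptive vectors. The matrix with these rows has norm at most $\kappa$, because $\|\sum a_if_i\|^2\le q(\sum a_if_i)\le\kappa^2\|a\|^2$. Applying Theorem 2 given $O_j$ and averaging,
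$$n\eta^2\le C_2\big(9\delta n+m+I(O_j;s)\big).$$
By (4), $n\le C(m+\dim\mathcal V_j)$. Put $\mathcal V_{j+1}=\mathcal V_j+\operatorname{span}(f_i)$. By maximality, no vector $q$-orthogonal to $\mathcal V_{j+1}$ is deceptive at level $j$. Stop after the constant number $n_0=\lceil\kappa^2/\delta\rceil$ of levels, and set $\mathcal V=\mathcal V_{n_0}$.

Suppose $\varepsilon\le\delta$, and let $P_j$ be the $q$-orthogonal projection onto $\mathcal V_j$. By (5), $b^\top\Sigma b\le1$. Since $P_0$ is a spectral projection of $\Sigma$,
$$q(b-P_jb)\le q(b-P_0b)\le\kappa^2\quad\text{for all }j.$$
By Pythagoras, some $j<n_0$ has $q(P_{j+1}b-P_jb)\le\delta$. The variable $P_jb\cdot s$ has standard deviation at most $1+\kappa$, so by (4) it is predicted from $O_j$ with mean squared error at most $\delta$.

Put $f=b-P_{j+1}b$. For a suitable $c'$, the variable $f\cdot s+c'(O_j)$ is within $2\sqrt\delta$ of $b\cdot s+c$ in $L^2$, so its expected loss is at most $9\delta$. As $f$ is not deceptive, $\operatorname{dist}(f,\mathcal K)\le\eta$. This proves (8).

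*Step 3: all finer scales.* Let $Y_0$ be the $\eta$-readout of $\mathcal V+\mathcal U_+$ given $\Xi$. Among functions $Y_1$ of $s$, choose one that minimises
$$\Psi(Y_1)=\mathsf H(Y_1|\Xi,Y_0)+\alpha\operatorname{tr}S_{(Y_0,Y_1)}^{1/2}.$$
A minimiser exists because the cube has finitely many partitions. Write $Y=(Y_0,Y_1)$. Comparison with constant $Y_1$, the inequality $S_Y^{1/2}\succeq S_Y$, and (6) give
$$\mathsf H(Y_1|\Xi,Y_0)\le\alpha\operatorname{tr}(I-S_Y)\le\tfrac12\big(m+I(Y_0;s|\Xi)+\mathsf H(Y_1|\Xi,Y_0)\big).$$
Together with (4), this yields
$$\operatorname{tr}(I-S_Y)\le Cm.\tag{9}$$
The choice of $Y$ did not involve $b$.

Let $\varepsilon\le\delta$. By (8), there is $b^*\in\mathcal K$ such that $f=b-b^*$ has the form $u+e$, where $u\in\mathcal V+\mathcal U_+$, $e\perp\mathcal V+\mathcal U_+$ and $\|e\|\le\eta$. In particular $e^\top\Sigma_0e\le\eta^2$.

Let $\hat y\in\{0,1\}$ be nearest to $b\cdot s+c$, and put $N=\hat y-b^*\cdot s$. Then $N$ takes values among three consecutive integers, and
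$$\mathbb E(f\cdot s+c-N)^2=\varepsilon.$$
Hence $h=\Sigma_0^{1/2}f$ has norm at most $2$, and $u^\top\Sigma_0u\le9$. By (4),
$$v:=h^\top S_Yh=\mathbb E\operatorname{Var}(f\cdot s|\Xi,Y)\le(3\eta+\eta)^2=16\eta^2.$$

We claim that $v\le4\varepsilon$. Otherwise, replace $Y_1$ by $(Y_1,N)$, and call the new matrix $S'$. Then $S'\preceq S_Y$ and $h^\top S'h\le\varepsilon<v/4$. The square root is operator monotone, so
$$\operatorname{tr}\big(S_Y^{1/2}-S'^{1/2}\big)\ge\big\|S_Y^{1/2}-S'^{1/2}\big\|\ge\frac{\|S_Y^{1/2}h\|-\|S'^{1/2}h\|}{\|h\|}\ge\frac{\sqrt v}4.$$
On the other hand, rounding $\mathbb E[f\cdot s+c\,|\,\Xi,Y]$ predicts $N$ with error probability at most $4(\sqrt\varepsilon+\sqrt v)^2\le9v<1/2$. By Fano's inequality and (7), $\mathsf H(N|\Xi,Y)<\alpha\sqrt v/4$. So $\Psi$ has decreased, which is a contradiction.

Let $\mathcal W$ be spanned by the eigenvectors of $S_Y$ with eigenvalues below $1/2$. By (9), $\dim\mathcal W\le Cm$, and by the claim, $\operatorname{dist}^2(h,\mathcal W)\le8\varepsilon$. Define
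$$\mathcal U=\mathcal U_-+\Sigma_0^{-1/2}\mathcal W.$$
Every vector $z$ satisfies $\operatorname{dist}^2(z,\mathcal U_-)\le z^\top\Sigma_0z/\lambda$. Hence $\operatorname{dist}^2(b-b^*,\mathcal U)\le8\varepsilon/\lambda$ when $\varepsilon\le\delta$. When $\varepsilon>\delta$, (5) gives $\operatorname{dist}^2(b,\mathcal U_-)\le C\varepsilon$ directly. ∎

### A.4 Unmeasured posture

**Proof of Theorem 3.** *(a)* By Arzelà–Ascoli, a finite set $\mathcal H'\subset\mathcal H$ approximates every member of $\mathcal H$ uniformly to within $M^{-1/2}$ in Frobenius norm. The candidates are $W_t=H'(\theta_t')^{-1}$, where $H'\in\mathcal H'$ and each $\theta'_t$ lies in a regular grid of $M^k$ points. For $T\ge\log|\mathcal H'|$, the minimiser has
$$\mathcal I\le Tk\log M+\log|\mathcal H'|\le2Tk\log M.$$
One candidate has $\|H'(\theta_t')-H(\theta_t)\|_F\le2/\sqrt M$ for all $t$. For it, $\|W_tx(t)-s(t)\|\le\kappa(2+\|\omega(t)\|)$. The minimiser therefore has $\mathcal E\le CT(1+\gamma^2M)$.

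Its response is block diagonal, with blocks $B_t$ whose singular values lie in $[\kappa^{-2},\kappa^2]$. Corollary 1(b) supplies blocks $K_t$, with at most one nonzero entry per row, such that
$$\mathbb E\sum_t\|B_t-K_t\|_F^2\le CT(k\log M+\gamma^2M).$$
By Eckart–Young, $M-\operatorname{rank}K_t\le\kappa^4\|B_t-K_t\|_F^2$. Changing $M-\operatorname{rank}K_t$ rows turns $K_t$ into a signed permutation $\Pi_t$. Thus $e_t:=\|B_t-\Pi_t\|_F^2\le C\|B_t-K_t\|_F^2$.

*(b)* Choose the net inside $\mathcal H_0$. Then $\|B_t-B_u\|\le(\kappa+\kappa^3)r\le1/2$ for all $t,u$. Let $u$ minimise $e_u$. Distinct signed coordinate vectors are at least $\sqrt2$ apart, so each row on which $\Pi_t$ and $\Pi_u$ differ contributes at least $1/3$ to $e_t+e_u$. Summed over $t$, the blocks $K_t$ therefore differ from $\Pi_u$ in at most $C\sum_t\|B_t-K_t\|_F^2$ rows. Corollary 1(c) completes the bound.

*(c)* Put $b=\lceil r^{-2}\rceil$ and $n=\lfloor(k/8)\log_2M\rfloor$. For large $M$, we can form $n$ disjoint blocks of $b+1$ units. For $\zeta\in\{0,1\}^n$, let $H_\zeta$ add to the first unit of block $l$ the mean of the other $b$ units, multiplied by $\zeta_l$. It leaves all other coordinates unchanged.

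Divide $[0,1]^k$ into cubes of side $1/g$, where $g=\lfloor\sqrt{M/n}\rfloor\ge M^{1/8}$. There are at least $2^n$ cubes, so each $\zeta$ can be given its own, with centre $\theta_\zeta$. On that cube set
$$H(\theta)=I+(1-2g\|\theta-\theta_\zeta\|_\infty)(H_\zeta-I),$$
and set $H=I$ elsewhere. The Lipschitz constant is at most $2g\sqrt{n/b}\le\sqrt M$, and any two values differ by at most $b^{-1/2}\le r$ in operator norm. So $H\in\mathcal H_0$.

Draw the postures independently and uniformly from the $\theta_\zeta$. With probability $2^{-b-1}$, all $b+1$ observations in a given block at a given time equal $1$. Given the whole recording, the first spikes of these blocks are independent fair coins. Every fixed relabelling of an estimate thus makes a binomial number of errors on them. The sub-Gaussian maximal inequality over the $2^MM!$ relabellings bounds the expected number of errors below by
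$$2^{-b-2}nT-\sqrt{nT\log(2^MM!)/2}.$$
For large $T$, this is at least $Tk\log M/C$. The worst posture sequence does no better than the average. ∎

### A.5 Time-varying ambiguities

Corollary 1 allows the filter in $\mathcal K$ to change from one sample to the next. Clarke et al. argue informally that continuity of the compensator prevents such switching, and Corollary 1(b) makes this quantitative.

Write the responses of one output in lag coordinates as $b(1),\dots,b(T)$, and put $e(t)=\operatorname{dist}(b(t),\mathcal K)$. Suppose that $\|b(t+1)-b(t)\|\le1/\tau$, where $8\le\tau\le T$. Distinct elements of $\mathcal K$ are at least $1$ apart, so a change of the nearest filter forces $e(t)\ge3/8$. At least $\tau/8$ samples then have $e\ge1/4$, which gives $\sum_te(t)^2\ge\tau/128$. By Markov's inequality, under the hypotheses of Corollary 1(b),
$$\Pr(\text{the nearest single-unit filter ever changes})\le\frac{C(\mathcal E+\mathcal I)}{\tau}.$$
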